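# A short complexity proof for the modified-Newton step interior point algorithm for monotone linear complementarity problems

Claude

*Autonomous unpublished manuscript*

***Abstract*— We give a short proof of the complexity theorem of Zhang and Xu for their full-step algorithm for the monotone horizontal linear complementarity problem. The setting is theirs: the constraint matrix has rank $n$, and the starting point is strictly feasible with proximity at most $1/2$. An explicit formula for the new iterate shows that it is positive, and one two-sided bound on each coordinate controls the step and the barrier update together. The algorithm, its parameters and the bound $\mathcal O(2\sqrt n\log(n\mu^0/\varepsilon))$ are unchanged, and the assumption $n\ge4$ of the original proof is not needed.**

***Index Terms*— horizontal linear complementarity problem, interior-point algorithm, square-root direction, full-Newton step, complexity bound.**

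## I. INTRODUCTION

Let $M,N\in R^{m\times n}$ and $q\in R^m$. The monotone horizontal linear complementarity problem (LCP) asks for vectors $x,s\in R^n$ with

$$Mx+Ns=q,\qquad xs=0,\qquad x,s\ge0, \tag{1}$$

where $\operatorname{rank}[M,N]=n$ and, for all $u,z\in R^n$,

$$Mu+Nz=0\ \Rightarrow\ u^Tz\ge0. \tag{2}$$

Darvay [2], [3] obtained an interior-point method (IPM) for linear optimization by taking the square root of the centering equation before linearizing it. Zhang and Xu [1] used this direction for (1). Their main result [1, Theorem 7] is the iteration bound $\mathcal O(2\sqrt n\log(n\mu^0/\varepsilon))$, for the update parameter $\theta=1/(2\sqrt n)$ and a strictly feasible start with proximity at most $\tau=1/2$. Wang et al. [4] treated the same direction for $P_*(\kappa)$-LCP.

The proof in [1] follows Darvay's pattern. Positivity comes from a continuity argument in the step length, a device still used for more general directions by Lee and Yun [5]. The smallest scaled coordinate is then bounded in the course of proving quadratic convergence. That bound controls the denominator in a second proximity estimate, which gives the required inequality for $n\ge4$.

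We replace these steps by two short lemmas. The first writes the new iterates as positive rescalings of $e+w$ and $e-w$ for a short vector $w$, so that positivity is immediate. Its ingredients are known. The vector $2w$, its norm bound and the resulting product formula appear in [1] and go back to Darvay. Permenter [6, Lemma 3.3] reads off feasibility from the same representation in a log-domain method for quadratic programming. Ma et al. [7, Sections 3.1 and 4.2] use a similar factorization in a simple analysis of a different Newton system. The algorithms of [6] and [7] differ from that of [1], so their bounds do not give its theorem.

The second lemma is the main simplification and is, to our knowledge, new. The error of the Newton step can only move a scaled coordinate below 1, and the barrier update can only move it up. Each side of the deviation is therefore bounded by one effect alone. This needs no quadratic convergence theorem and no estimate of the smallest coordinate. In spirit it is close to Roos [8], who simplified an infeasible IPM by tightening the proximity estimate after one step.

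Section II defines the search direction and proves that it exists. Section III states the algorithm, and Section IV proves the complexity bound. Section V gives an example on the exact iteration count, and Section VI concludes. The proofs use no result from the references.

Throughout, $\|\cdot\|$ is the Euclidean norm and $e$ is the all-one vector. Products, quotients, powers and inequalities of vectors are taken componentwise.

## II. PRELIMINARY

### A. The proximity measure

A pair $(x,s)$ is *strictly feasible* if $Mx+Ns=q$ and $x,s>0$. For such a pair and $\mu>0$, put

$$v=\sqrt{\frac{xs}{\mu}},\qquad \sigma(x,s;\mu)=\|e-v\|.$$

This quantity vanishes exactly when $xs=\mu e$.

### B. The modified-Newton direction

For $\Delta x,\Delta s\in R^n$, write $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$. The direction of [1] is the solution of

$$M\Delta x+N\Delta s=0,\qquad d_x+d_s=2(e-v). \tag{3}$$

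By (2), the first equation implies

$$d_x^Td_s=\frac{\Delta x^T\Delta s}{\mu}\ge0. \tag{4}$$

System (3) has exactly one solution. To see this, consider the linear map $(\Delta x,\Delta s)\mapsto d_x+d_s$ on the kernel of $[M,N]$. If $d_x+d_s=0$, then (4) reads $-\|d_x\|^2\ge0$, so the map is injective. The kernel has dimension $n$, so the map is onto $R^n$.

This is our only use of the rank condition, which [1] quotes from [9] as a property of the problem. For $m=n$ it follows from the injectivity just proved. For $m>n$ it must be understood as a hypothesis, since otherwise (3) may have no solution.

## III. GENERIC PRIMAL-DUAL IPM FOR LCP

The algorithm of [1] is the following.

> **Input:** parameters $\tau>0$, $\varepsilon>0$ and $0<\theta<1$, and a strictly feasible pair $(x^0,s^0)$ with $\sigma(x^0,s^0;\mu^0)\le\tau$, where $\mu^0=(x^0)^Ts^0/n$.
>
> Set $(x,s,\mu):=(x^0,s^0,\mu^0)$.
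>
> **While** $x^Ts\ge\varepsilon$, solve (3) and set
> $$(x,s,\mu):=(x+\Delta x,\ s+\Delta s,\ (1-\theta)\mu).$$

## IV. COMPLEXITY ANALYSIS

In Lemmas 1 and 2, $(x,s)$ is strictly feasible, $\sigma=\sigma(x,s;\mu)<1$, and $(x^+,s^+,\mu^+)$ is the result of one iteration.

### A. Feasibility and duality gap

*Lemma 1:* The pair $(x^+,s^+)$ is strictly feasible, and

$$x^+s^+=\mu(e-w^2)\quad\text{for some } w \text{ with } \|w\|\le\sigma. \tag{5}$$

In particular, $(x^+)^Ts^+\le n\mu$.

*Proof:* Let $w=(d_x-d_s)/2$. By (3),

$$d_x=(e-v)+w,\qquad d_s=(e-v)-w.$$

Thus (4) says that $\sigma^2-\|w\|^2\ge0$. Since $x^+=(x/v)(v+d_x)$ and $s^+=(s/v)(v+d_s)$, we have

$$x^+=\frac xv\,(e+w),\qquad s^+=\frac sv\,(e-w). \tag{6}$$

Both vectors are positive because $\|w\|<1$, and their product is (5). The first equation of (3) gives $Mx^++Ns^+=q$. ∎

### B. Proximity after one iteration

*Lemma 2:* With $\gamma=1/\sqrt{1-\theta}-1$,

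$$\sigma(x^+,s^+;\mu^+)^2\le\sigma^4+n\gamma^2.$$

*Proof:* Let $v^+=\sqrt{x^+s^+/\mu^+}$. By (5),

$$1-w_i^2\ \le\ v_i^+=\sqrt{\frac{1-w_i^2}{1-\theta}}\ \le\ 1+\gamma,$$

because $1-w_i^2$ and $1-\theta$ both lie in $(0,1]$. Hence $(1-v_i^+)^2\le w_i^4+\gamma^2$. Sum over $i$ and use $\sum_iw_i^4\le\|w\|^4\le\sigma^4$. ∎

### C. Complexity bound

*Theorem 3:* Consider (1) with $n\ge1$, $\operatorname{rank}[M,N]=n$ and (2). Let $\tau=1/2$ and $\theta=1/(2\sqrt n)$. Let $(x^0,s^0)$ be strictly feasible, with $(x^0)^Ts^0=n\mu^0$ and $\sigma(x^0,s^0;\mu^0)\le\tau$. Then every iterate is well defined, is strictly feasible and satisfies $\sigma(x,s;\mu)\le\tau$. For $0<\varepsilon<n\mu^0$, the algorithm stops with $x^Ts<\varepsilon$ after at most

$$1+\left\lceil2\sqrt n\,\log\frac{n\mu^0}{\varepsilon}\right\rceil \tag{7}$$

iterations. For $\varepsilon\ge n\mu^0$, it stops after at most two.

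*Proof:* Since $\theta\le1/2$,

$$\gamma=\frac{\theta}{1-\theta+\sqrt{1-\theta}}\le\frac{\theta}{0.5+0.7}=\frac5{12\sqrt n}.$$

So if $\sigma\le1/2$, Lemma 2 gives

$$\sigma(x^+,s^+;\mu^+)^2\le\frac1{16}+\frac{25}{144}<\frac14.$$

With Lemma 1, this proves the first assertion by induction.

Iteration $k+1$ uses $\mu=(1-\theta)^k\mu^0$. For $k\ge1$, Lemma 1 therefore gives

$$(x^{k+1})^Ts^{k+1}\le n\mu^0(1-\theta)^k<n\mu^0\exp(-k\theta).$$

The right side is at most $\varepsilon$ once $k\ge\theta^{-1}\log(n\mu^0/\varepsilon)$. ∎

*Remark 4:* Lemma 2 also allows $\tau=1/\sqrt2$ and $\theta=1/(1+\sqrt n)$. In that case

$$\gamma=\sqrt{1+1/\sqrt n}-1\le\frac1{2\sqrt n},\qquad\text{so}\qquad \tau^4+n\gamma^2\le\frac14+\frac14=\tau^2.$$

Theorem 3 thus holds for these parameters too, with $1+\sqrt n$ in place of $2\sqrt n$ in (7).

## V. A SIMPLE EXAMPLE

The additive 1 in (7) cannot be dropped. Take $M=I$, $N=-I$, $q=0$ and $x^0=s^0=e$, so that $\mu^0=1$. Every feasible pair has $x=s$, so (6) forces $w=0$. The duality gap after $k+1$ iterations is then exactly $n(1-\theta)^k$.

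For $n=4$, $\theta=1/4$ and $\varepsilon=7/2$, the gaps from the initial one onward are $4,4,3$. The algorithm makes two iterations, and (7) equals $1+\lceil4\log(8/7)\rceil=2$. The explicit count in [1, Lemma 6] omits this extra iteration, which does not affect the order bound of [1, Theorem 7].

## VI. CONCLUSION

The complexity theorem of Zhang and Xu follows from formula (6) and the coordinate bound $1-w_i^2\le v_i^+\le1/\sqrt{1-\theta}$. The first gives positivity and the duality gap, and the second keeps the iterates in the neighborhood. Under the hypotheses of Theorem 3 the argument covers every $n\ge1$, and for large $n$ it also permits an update parameter almost twice as large.
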